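# The running time needed to approximate the min-max (regret) selecting items problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The min-max and min-max regret versions of selecting $p$ out of $n$ items under $K$ cost scenarios are NP-hard to approximate within any constant. This paper determines how much time a given ratio requires. Under the randomized Gap Exponential Time Hypothesis, for every $c$ and every integer $g$ that is large enough in terms of $c$, the ratio $g-\sqrt g$ cannot be attained in time $O(2^{K/g!}|I|^c)$, where $|I|$ is the input size. Conversely, a deterministic algorithm attains the ratio $g+O(\sqrt g)$ in time $2^{K/g!}|I|^{O(1)}$, with a polynomial that does not depend on $g$. Both results hold for both criteria. In particular, a constant ratio is attainable in polynomial time for $K=O(\log n)$ and, under the same hypothesis, for no bound on $K$ of order $\omega(\log n)$.

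## 1 Preliminaries

An instance $I$ consists of a set $U$ of $n$ items, an integer $p\le n$ and $K$ scenarios. Under scenario $k\in[K]$, item $u$ has a nonnegative integer cost $c_k(u)$. Write $c_k(X)=\sum_{u\in X}c_k(u)$, and let $c_k^*$ be the least value of $c_k(X)$ over sets of $p$ items. Put

$$cost_1(X)=\max_{k}c_k(X),\qquad cost_2(X)=\max_k\,(c_k(X)-c_k^*).$$

MIN-MAX SELECTING ITEMS and MIN-MAX REGRET SELECTING ITEMS ask for exactly $p$ items minimizing $cost_1$ and $cost_2$, respectively. The optima are denoted by $OPT_1$ and $OPT_2$.

The lower bounds use two standard hypotheses. Throughout the paper, both refer to randomized algorithms with bounded error.

- **ETH** [13]. For some $\delta>0$, satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $O(2^{\delta N})$.
- **Gap-ETH** [9, 16]. For some $\delta,\epsilon>0$, time $O(2^{\delta N})$ does not suffice even to distinguish satisfiable formulas from those in which every assignment violates at least $\epsilon N$ clauses.

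**Previous results** Both problems are NP-hard for two scenarios and have an FPTAS when $K$ is constant (see [1, 2, 14]). For unbounded $K$, Kasperski, Kurpisz and Zieliński [14] proved that no constant ratio $\gamma$ is attainable in polynomial time unless P=NP. They also gave a deterministic $O(\ln K)$-approximation for the min-max version. Doerr [11] improved the ratio to $O(\ln K/\ln\ln K)$ and found a matching integrality gap. For regret, Chassein and Goerigk [5] obtained the ratio $\epsilon K$ for every fixed $\epsilon>0$. Under quasi-polynomial-time assumptions, nearly logarithmic hardness is known for the related problems of representatives selection [15] and vector scheduling [21].

These results do not locate the boundary between few and many scenarios. The reduction in [14] may create of the order of $n^{\lfloor\gamma\rfloor+1}$ scenarios. It therefore does not exclude a constant ratio in time $2^{O(\sqrt K)}|I|^{O(1)}$, and it says nothing about polylogarithmic $K$. A model for a fuller answer is set cover, where the ratio $(1-\alpha)\ln n$ takes time $2^{n^{\Theta(\alpha)}}$ under ETH [7, 10, 17]. We know of no such trade-off for selecting items.

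**Our results** We show that the trade-off is governed by the quantity $K/g!$. The following statements hold for both criteria.

1. Assume Gap-ETH, fix $c$, and let the integer $g$ be large enough in terms of $c$. Then there is no $(g-\sqrt g)$-approximation with running time $O(2^{K/g!}|I|^c)$ (Theorem 3).
2. For every positive integer $g$, which may depend on the instance, there is a deterministic $(g+O(\sqrt g))$-approximation with running time $2^{K/g!}|I|^{O(1)}$. The hidden constants are absolute (Theorems 4 and 5). Thus the ratio in statement 1 can be raised by at most $O(\sqrt g)$ once $c$ exceeds an absolute constant.
3. For fixed $\beta\in(0,1)$, the ratio $\beta\ln K/\ln\ln K$ is attainable in time $2^{K^{1-\beta+o(1)}}|I|^{O(1)}$. Under ETH the exponent $1-\beta$ is optimal.
4. Under Gap-ETH, the constant-factor inapproximability of [14] persists for any bound $\omega(\log n)$ on the number of scenarios. It fails for $O(\log n)$ scenarios (Corollary 2).

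## 2 Hardness of approximation in exponential time

We begin with the tail estimate that produces the factorial.

**Lemma 1.** *Let $r$ be a sufficiently large integer. Let $Z_1,Z_2,\dots$ be finitely many independent random variables with values in $\{0,\dots,r\}$, such that $\mathbf E[Z_i]\le r^{-3}$ for all $i$ and $\sum_i\mathbf E[Z_i]\ge1-1/r$. Then $\Pr[\sum_iZ_i\ge r]\ge e^{-4\sqrt r}/r!$.*

*Proof.* Consider independent events with probabilities $q_i\le r^{-3}$ whose sum is at least $\sigma\in[r^{-2},1]$. For $j\le r$,

$$\Pr[\text{at least } j\text{ of the events occur}]\ge\frac{(\sigma-r^{-2})^j}{4\,j!}.\tag{1}$$

To see this, decrease the $q_i$ until their sum is $\sigma$. Their $j$-th elementary symmetric polynomial is then at least $(\sigma-jr^{-3})^j/j!$, and $\prod_i(1-q_i)\ge4^{-\sigma}\ge1/4$. The product of these two quantities is at most the probability that exactly $j$ events occur.

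We apply (1) in three cases.

- If $\sum_i\Pr[Z_i\ge2]\ge r^{-1/2}$, take $j=\lceil r/2\rceil$. The resulting bound is $r^{-(3/4+o(1))r}$.
- If $\sum_i\Pr[Z_i\ge3]\ge r^{-3/2}$, take $j=\lceil r/3\rceil$. The resulting bound is $r^{-(5/6+o(1))r}$.
- Otherwise $\sum_i\Pr[Z_i=1]\ge1-1/r-3r^{-1/2}$. Taking $j=r$ gives $e^{-3\sqrt r-O(1)}/r!$.

Since $r!=r^{(1+o(1))r}$, each bound suffices for large $r$. □

A *projection game* consists of a bipartite graph $(A,B,E)$, a set of labels for each node, and, for each edge $e=(v,w)$ with $v\in A$, a map $\pi_e$ from the labels of $v$ to those of $w$. A labeling satisfies $e$ if $\pi_e$ sends the label of $v$ to the label of $w$. The *value* is the largest fraction of edges that one labeling satisfies. The game is *biregular* if the degrees are constant on each side.

**Lemma 2.** *Consider a biregular projection game of value at most $r^{-6}$. Give each $v\in A$ a set $X_v$ of at most $r$ labels, with $\sum_v|X_v|=|A|$. For $e=(v,w)$ put $z(e,b)=|\{a\in X_v:\pi_e(a)=b\}|$, and let $\bar z(w,b)$ be the average of $z(e,b)$ over the edges at $w$. Then some $w\in B$ satisfies*

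$$\sum_{b:\ \bar z(w,b)\le r^{-3}}\bar z(w,b)\ge1-1/r.$$

*Proof.* By biregularity, $\sum_b\bar z(w,b)$ has average 1 over $w\in B$. Let each $v$ take each label in $X_v$ with probability $1/r$, and no label with the remaining probability. Let $y(w,b)$ be the fraction of edges at $w$ along which the chosen label is sent to $b$. Then $\bar z(w,b)=r\,\mathbf E[y(w,b)]$, and so

$$\sum_b\bar z(w,b)^2\le r^2\,\mathbf E\Big[\sum_by(w,b)^2\Big]\le r^2\,\mathbf E\big[\max_b y(w,b)\big].$$

The average of $\max_by(w,b)$ over $w$ never exceeds the value of the game. Hence $\sum_b\bar z(w,b)^2$ has average at most $r^{-4}$. The terms greater than $r^{-3}$ therefore contribute at most $1/r$ to the average of $\sum_b\bar z(w,b)$. □

In the *$t$-fold repetition* of a game, nodes, edges and labels are $t$-tuples of the original ones, and the maps act coordinatewise.

**Theorem 1** ([20]; see [10, Corollary 1.2])**.** *If a projection game has value at most $1-\eta$, then its $t$-fold repetition has value at most $(1-\eta^2/16)^t$.*

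We reduce from the gap problem $\mathbf{gapSAT}_{\epsilon,\Delta}$. Its input is a formula with $N$ clauses of at most three literals, in which each variable occurs in at most $\Delta$ clauses. Yes-instances are satisfiable. In no-instances every assignment violates at least $\epsilon N$ clauses. Occurrences can be bounded at a constant-factor loss in the size and the gap [18], and a constant gap can be created at a polylogarithmic-factor loss in the size [8]. Thus, for suitable positive constants $\epsilon,\Delta,\delta,\kappa$:

- under Gap-ETH, $\mathbf{gapSAT}_{\epsilon,\Delta}$ cannot be solved in time $O(2^{\delta N})$;
- under ETH, it cannot be solved in time $O(2^{N/(\ln N)^\kappa})$.

The next reduction keeps the number of scenarios linear in $N$ by allowing exponentially many items. Grouping a formula into a few large blocks is standard in parameterized inapproximability (see [4]). The test scenarios are a packing analogue of Feige's partition systems [12].

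**Theorem 2.** *Fix $\epsilon$ and $\Delta$, let $r$ be a sufficiently large integer, and put $\alpha=e^{-r^{1/3}}$. There is a randomized reduction that maps an instance of $\mathbf{gapSAT}_{\epsilon,\Delta}$ with $N\ge e^{\sqrt r}$ clauses to an instance of selecting items with*

$$K\le N\,r!\,e^{5\sqrt r},\qquad n\le N2^{\alpha N},$$

*with costs in $\{0,1,r\}$ and with $cost_1=cost_2$, such that*

*(i) for a yes-instance, $OPT_1\le1$;*

*(ii) for a no-instance, $OPT_1\ge r$ with probability at least $0.9$.*

*The running time is $(N\,r!\,2^{\alpha N})^{O(1)}$, with an absolute exponent.*

*Proof.* Put $t=\lceil6144\,\epsilon^{-2}\ln r\rceil$ and $L=\lceil10t/\alpha\rceil$. Note that $L^{t}=e^{o(\sqrt r)}$.

*Blocks.* Assign each clause to one of $L$ clause blocks and each variable to one of $L$ variable blocks, independently and uniformly. We require that:

- each clause block has at most $2N/L$ clauses;
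- each variable block has at most $4N/L$ variables;
- there are at most $4N/L^2$ clause–variable incidences between any clause block and any variable block.

Each count is a sum of at most $3N$ indicators, each independent of all but $O(\Delta)$ of the others, so its variance is $O(N)$. Each mean is at least $N/L^2$ below the required bound. By Chebyshev's inequality, the requirements fail with probability $O(L^6/N)=o(1)$.

If they fail, take a trivial instance of optimum 1. If some clause block is unsatisfiable, take a trivial instance of optimum $r$. In both cases go directly to the last step of the proof.

*The game.* The right nodes are the $2L$ blocks. A label of a variable block is an assignment to its variables. A label of a clause block is an assignment to the variables occurring in it that satisfies all its clauses. The left nodes are the $L^2$ pairs formed by a clause block and a variable block. A label of such a pair is a consistent pair of labels. The pair is joined to its two blocks by the obvious projections.

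For a yes-instance this game has value 1. For a no-instance, the labels of the variable blocks violate at least $\epsilon N$ clauses. Each violated clause gives an incidence on which the labels of a clause block and a variable block disagree. So at least $\epsilon L^2/4$ left nodes have an unsatisfied edge, and the value is at most $1-\epsilon/8$.

Let $(A,B,E)$ be the $t$-fold repetition. It is biregular, $|B|\le|A|=L^{2t}$, and each node has at most $2^{10tN/L}\le2^{\alpha N}$ labels. Its value is 1 for a yes-instance and, by Theorem 1, at most $r^{-6}$ for a no-instance.

*Items and scenarios.* The items are the pairs $(v,a)$, where $v\in A$ and $a$ is a label of $v$. Set $p=|A|$. There are two kinds of scenarios, in which all unspecified costs are 0.

- The *node scenario* of $v\in A$ gives cost 1 to all items $(v,a)$.
- A *test scenario* at $w\in B$ is random. Independently for each label $b$ of $w$, choose a uniformly random edge $e_b=(v,w)$ at $w$, and give cost 1 to the items $(v,a)$ with $\pi_{e_b}(a)=b$.

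Include all node scenarios and, for each $w$, $\lceil3pN\,r!\,e^{4\sqrt r}\rceil$ independent test scenarios.

For (i), select the items given by a labeling that satisfies all edges. Each node scenario costs 1. In a test at $w$, only the label of $w$ contributes, and it contributes exactly 1.

For (ii), fix a set $X$ of $p$ items and put $X_v=\{a:(v,a)\in X\}$. If some $|X_v|\ge r$, then a node scenario costs at least $r$. Otherwise take $w$ from Lemma 2. The cost of $X$ in a test at $w$ is $\sum_bz(e_b,b)$, a sum of independent variables with means $\bar z(w,b)$. By Lemma 1, applied to the terms of mean at most $r^{-3}$, this cost reaches $r$ with probability at least $e^{-4\sqrt r}/r!$. Hence $\Pr[cost_1(X)<r]\le e^{-3pN}$. There are at most $(p2^{\alpha N})^p\le e^{2pN}$ sets $X$, and the union bound gives (ii).

*Regret.* As in [14, Theorem 4], add $p$ dummy items of cost 0 in all existing scenarios. Add one scenario in which the dummies cost $r$ and all other items cost 0. Now every $c_k^*$ is 0, so $cost_1=cost_2$. Any set containing a dummy costs at least $r$, so (i) and (ii) are preserved. The size bounds follow from $p=e^{o(\sqrt r)}$. □

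We can increase $K$ by repeating scenarios and increase $n$ by adding further dummies. Neither operation affects (i) or (ii). The main lower bound follows.

**Theorem 3.** *The following hold for both* MIN-MAX SELECTING ITEMS *and* MIN-MAX REGRET SELECTING ITEMS.

*(i) Assume Gap-ETH. For every $c$ there is $g_0$ such that, for every integer $g\ge g_0$, no algorithm attains the ratio $g-\sqrt g$ in time $O(2^{K/g!}|I|^c)$.*

*(ii) Assume ETH, and fix $\beta\in(0,1)$ and $\eta>0$. No algorithm attains the ratio $\beta\ln K/\ln\ln K$ for all large $K$ in time $2^{K^{1-\beta-\eta}}|I|^{O(1)}$.*

*Proof.* An algorithm with ratio less than $r$ distinguishes the two cases of Theorem 2.

For (i), put $r=\lfloor g-\sqrt g\rfloor+1$. As $g\to\infty$,

$$\frac{r!\,e^{5\sqrt r}}{g!}\le\frac{e^{5\sqrt g}}{r^{\sqrt g-1}}\longrightarrow0,\tag{2}$$

and also $\alpha\to0$. If $g$ is large enough in terms of $c$, then $K/g!\le\delta N/2$, and both $|I|^c$ and the time of the reduction are $O(2^{\delta N/2})$. The gap problem would then be solvable in time $O(2^{\delta N})$.

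For (ii), fix $\beta'$ with $\beta<\beta'<\min\{1,\beta+\eta\}$. Put $K=\lceil N^{1/(1-\beta')}\rceil$ and $r=\lfloor\beta\ln K/\ln\ln K\rfloor+1$. For large $N$ we have $N\ge e^{\sqrt r}$ and

$$N\,r!\,e^{5\sqrt r}=K^{1-\beta'+\beta+o(1)}\le K.$$

We can therefore pad the instance to exactly $K$ scenarios. Now $K^{1-\beta-\eta}\le N^{1-\Omega(1)}$, and $\alpha$ is eventually smaller than every fixed power of $1/\ln N$. The gap problem would be solvable in time $O(2^{N/(\ln N)^\kappa})$. □

The reductions listed in [14, Section 1] preserve the costs and the number of scenarios, and they increase the size polynomially. This gives the following.

**Corollary 1.** *Theorem 3 also holds for the min-max and min-max regret versions of* 0-1 KNAPSACK *(in minimization form), $1|p_i=1|\sum w_iX_i$,* MINIMUM ASSIGNMENT *and* MINIMUM MATROID BASE.

## 3 An approximation algorithm that matches the lower bound

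Rounding a linear program finds all but roughly $K/g!$ of the required items at a cost of about $g\cdot OPT_1$. Finding the missing items by enumeration would take time about $n^{K/g!}$. The purpose of this section is to replace the base $n$ by 2. We do so with a dynamic program that records costs only under the few scenarios that have become dangerous. Giving special treatment to dangerous constraints is an idea familiar from Beck [3].

Given a positive integer $C$, the algorithm either fails or returns a solution of cost at most $(g+O(\sqrt g))C$. It does not fail if $C\ge OPT_1$. Binary search then finds a successful $C\le OPT_1$; the case $OPT_1=0$ is checked directly. Delete the items that cost more than $C$ under some scenario, and divide all costs by $C$. From now on all costs lie in $[0,1]$. Call a set $Y$ *cheap* if $cost_1(Y)\le1$.

We may assume that $g$ exceeds a large absolute constant, since smaller values are absorbed by the $O(\sqrt g)$ term. We may also assume $g\le K$, since otherwise the standard $K$-approximation [1] suffices. Put

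$$h=\lceil\sqrt g\rceil,\quad H=g+h,\quad \mu=\frac1{1-3/h},\quad \rho=\frac{e^{\mu H}}{H^H},\quad m=5\cdot4^he^{H/h}\rho K.$$

By Stirling's formula, $m/K\le e^{O(h)}/H!\le e^{O(h)}/(g!\,g^h)$. Also $\ln(K/m)\le H\ln H$. Therefore, uniformly in $K$,

$$h^2m\ln(K/m)=o(K/g!)\qquad\text{as } g\to\infty.\tag{3}$$

In particular, we may assume $h\ge6$, $\rho\le1/e$ and $(h+2)m\le K$.

For a set $X$ define

$$G_k(X)=\prod_{u\in X}\big(1+(H-1)c_k(u)\big),\qquad\Psi(X)=\sum_{k}\min\{1,\,G_k(X)/H^H\}.$$

Since $1+(H-1)y\ge H^y$ for $y\in[0,1]$, we have $G_k(X)\ge H^{c_k(X)}$.

**Lemma 3.** *Let $x\in[0,1/h)^U$ be rational, with $\sum_ux_u\ge p$ and $\sum_uc_k(u)x_u\le1$ for all $k$. In deterministic polynomial time one can find a set $X_0$ with*

$$0\le p-|X_0|\le5\rho K,\qquad\Psi(X_0)\le5\rho K,\qquad cost_1(X_0)\le H+1.$$

The proof is given in Appendix A. The next lemma is the core of the algorithm.

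**Lemma 4.** *Let $X_0$ and $U'$ be disjoint sets of items, and let $1\le q\le s$ be integers with $e^{Hq/s}\Psi(X_0)\le m$. There is a deterministic procedure $\mathrm{Extend}(X_0,U',q,s)$, running in time $2^{O(m\ln(K/m))}|I|^{O(1)}$, that either fails or returns a set $X$ consisting of $X_0$ and $q$ items of $U'$ with*

$$\Psi(X)\le2e^{Hq/s}\Psi(X_0),\qquad cost_1(X)\le\max\{cost_1(X_0),H+1\}+8.$$

*It does not fail if $U'$ contains a cheap set of $s+2q$ items.*

*Proof.* A *state* is a sequence of distinct items of $U'$. It gives each scenario $k$ a *level* $\ell_k$, a number $\omega_k>0$ and an *account* $a_k$. For the empty sequence, $a_k=0$, and $(\ell_k,\omega_k)$ is $(0,G_k(X_0))$ if $G_k(X_0)<H^H$ and $(1,1)$ otherwise.

Appending an item $u$ changes these data as follows, where $y=c_k(u)$ and $\ell=\ell_k$.

- If $\ell=0$, multiply $\omega_k$ by $1+(H-1)y$. If now $\omega_k\ge H^H$, set $(\ell_k,\omega_k)=(1,1)$.
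- If $\ell\ge1$ and $y>2^{-\ell}$, add $2^{-\ell}\lceil2^\ell y\rceil$ to $a_k$ and divide $\omega_k$ by $1+2^\ell/s$.
- If $\ell\ge1$ and $y\le2^{-\ell}$, multiply $\omega_k$ by $(1+2^\ell y)/(1+2^\ell/s)$. If now $\omega_k\ge7$, set $(\ell_k,\omega_k)=(\ell+1,1)$.

The *weight* of scenario $k$ is $\omega_k/H^H$ at level 0 and $4^{\ell_k-1}(1+\omega_k)/2$ at a positive level. The resetting that accompanies a change of level never increases the weight. Let $\Phi$ be the total weight, so that initially $\Phi=\Psi(X_0)$. A state of length $j$ is *admissible* if

$$a_k\le2\ \text{ for all }k,\qquad\Phi\le(1+H/s)^j\,\Psi(X_0).$$

The procedure starts with the empty sequence and performs $q$ rounds. In each round it extends every kept state by every possible item. For each account vector $(a_k)$ that occurs among the admissible extensions, it keeps one such extension with the least $\Phi$. At the end it returns $X_0$ together with any kept state, or fails if there is none.

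*Running time.* An admissible state has $\Phi\le m$, and hence $\sum_{k:\ell_k\ge1}4^{\ell_k-1}\le2m$. An account is 0 at level 0, and is a multiple of $2^{-\ell}$ in $[0,2]$ at level $\ell\ge1$. Put $z=m/K\le1/2$. The number of possible vectors of levels and accounts is at most

$$z^{-2m}\Big(1+\sum_{\ell\ge1}(2^{\ell+1}+1)z^{4^{\ell-1}}\Big)^K\le z^{-2m}(1+7z)^K\le(K/m)^{2m}e^{7m},$$

because each such vector contributes at least 1 to the expansion of the left side. All numbers used are rationals of polynomial length.

*The output.* At level 0 the weight of a scenario equals its term in $\Psi(X)$. At a positive level the weight is at least $1/2$. So $\Psi(X)\le2\Phi$, which gives the first bound.

Now fix $k$. If $k$ starts at level 0, its cost stays below $H+1$ up to and including the step in which it leaves that level. Otherwise its initial cost is at most $cost_1(X_0)$. The items charged to its account cost at most 2 in total.

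Suppose that $j_\ell$ items are appended while $k$ is at level $\ell\ge1$, and that those not charged to the account have total cost $y_\ell$. At this level $\omega_k<14$ always holds, even just before a reset. Since $1+y\ge2^y$ on $[0,1]$,

$$2^{2^\ell y_\ell}\le14\,(1+2^\ell/s)^{j_\ell},\qquad\text{so}\qquad y_\ell\le4\cdot2^{-\ell}+2j_\ell/s.$$

Thus $\sum_\ell y_\ell\le4+2q/s\le6$, which gives the second bound.

*Success.* Let $Y\subseteq U'$ be cheap, with $|Y|=s+2q$. We claim that after $j$ rounds there are a kept state and a set $Z\subseteq Y$ of size $j$ such that $a_k\le2c_k(Z)$ for all $k$. The items of the state need not be those of $Z$.

The claim is trivial for $j=0$. Suppose that it holds for some $j<q$. At least $s$ items of $Y$ belong neither to $Z$ nor to the state. A uniformly random one of them, $u$, satisfies $\mathbf E[c_k(u)]\le1/s$ for every $k$. When $u$ is appended, the expected weight at level 0 grows by a factor of at most $1+H/s$, and the expected weight at a positive level does not grow. Hence some choice of $u$ respects the bound on $\Phi$.

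For this $u$, account $k$ grows by at most $2c_k(u)$, so it remains at most $2c_k(Z\cup\{u\})\le2$. The extension is admissible. The state kept for its account vector, together with $Z\cup\{u\}$, proves the claim for $j+1$. □

Extend needs a cheap set larger than the set it adds. The next lemma removes this requirement. When Extend fails, few items of a cheap set remain outside those already collected, so the others can be found by searching the collection.

**Lemma 5.** *There is a deterministic procedure $\mathrm{Complete}(U',p')$, running in time $2^{O(hp'+m\ln(K/m))}|I|^{O(1)}$, that either fails or returns a set $X\subseteq U'$ of $p'$ items with $cost_1(X)\le H+16h+2$. It does not fail if $U'$ contains a cheap set $Y$ of $p'$ items.*

*Proof.* Fail if $|U'|<p'$. Maintain a pool $P$ and an integer $t$, initially $P=\emptyset$ and $t=p'$. If $Y$ exists, we keep the invariant $|Y\setminus P|\le t$.

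While $t\ge h$, perform the following round. Put $q=\lfloor t/h\rfloor$ and $s=t-3q$. Then $t\le2hq$, $q\le s$ and $t/s\le\mu$. Starting from $R=\emptyset$, repeat

$$R:=\mathrm{Extend}\big(R,\ U'\setminus(P\cup R),\ \min\{q,t-|R|\},\ s\big)$$

until $|R|=t$ or a call fails. There are at most $2h$ calls. Each meets the hypothesis of Lemma 4, because $4^he^{Ht/s}\Psi(\emptyset)\le4^h\rho K\le m$.

If a call fails, then fewer than $s+2q=t-q$ items of $Y$ lie outside $P\cup R$. Replace $P$ by $P\cup R$ and $t$ by $t-q$, which preserves the invariant, and start a new round. The pool gains at most $2hq$ items while $t$ falls by $q$, so $|P|\le2hp'$ at all times. If no call fails, leave the loop. In that case $R$ is disjoint from $P$, $|R|=t$, and $cost_1(R)\le H+1+16h$.

Finally, search all subsets of $P$ for a cheap set of $p'-t$ items, and fail if there is none. If $Y$ exists, the invariant guarantees one. Add $R$ to it if the last round succeeded. Otherwise $t<h$, and we add any $t$ other items of $U'$. □

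---

**Algorithm 1:** Approximation for MIN-MAX SELECTING ITEMS, after scaling by $C$

**Step 1.** Find a vertex $x$ of $\{x\in[0,1]^U:\sum_ux_u=p,\ \sum_uc_k(u)x_u\le1\text{ for all }k\}$. Fail if there is none.

**Step 2.** Let $T=\{u:x_u\ge1/h\}$. If $|T|\ge p$, return any $p$ items of $T$. Otherwise set $U:=U\setminus T$ and $p:=p-|T|$.

**Step 3.** Obtain $X_0$ from Lemma 3 and put $d=p-|X_0|$. If $d=0$, return $T\cup X_0$.

**Step 4.** If $\mathrm{Extend}(X_0,U\setminus X_0,d,hd)$ returns a set $X$, return $T\cup X$.

**Step 5.** For every cheap $Z\subseteq X_0$ with $|X_0\setminus Z|\le(h+1)d$, call $\mathrm{Complete}(U\setminus X_0,p-|Z|)$. If it returns a set $X$, return $T\cup Z\cup X$.

**Step 6.** Fail.

---

**Theorem 4.** *For every positive integer $g$,* MIN-MAX SELECTING ITEMS *has a deterministic $(g+O(\sqrt g))$-approximation algorithm with running time $2^{K/g!}|I|^{O(1)}$. The hidden constants are absolute.*

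*Proof.* We have $cost_1(T)\le h$. After Step 2 the remaining coordinates of $x$ sum to at least the new $p$, so Lemma 3 applies. Lemma 4 applies in Step 4, because $5\rho Ke^{H/h}\le m$. By Lemmas 3–5, any returned solution costs at most

$$h+1+(H+16h+2)=g+18h+3.$$

Suppose that $C\ge OPT_1$. Then Step 1 succeeds. If Step 2 does not return, the remaining items contain a cheap set $Y$ of the new size $p$, namely a part of an optimal solution. If the call in Step 4 fails, then $|Y\setminus X_0|<(h+2)d$. Since $|X_0|=|Y|-d$, this gives $|X_0\setminus Y|<(h+1)d$. Step 5 therefore reaches $Z=X_0\cap Y$ unless it has already returned, and that call succeeds because $Y\setminus X_0$ is cheap.

It remains to bound the time. A vertex has at most $K+1$ fractional coordinates, so after Step 2 we have $p\le(K+1)/h\le K$. Since $d\le m$, Step 5 examines at most $(K/m)^{(h+1)m}$ sets $Z$, each with $p-|Z|\le(h+2)m$. The total time is $2^{O(h^2m\ln(K/m))}|I|^{O(1)}$, and (3) completes the proof. □

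The reduction in [14] goes from min-max to regret. There is also one in the opposite direction.

**Theorem 5.** *A $\gamma$-approximation algorithm for* MIN-MAX SELECTING ITEMS *yields a $(\gamma+2)$-approximation algorithm for* MIN-MAX REGRET SELECTING ITEMS*, using polynomial time and at most one call with the same $K$. Hence Theorem 4 also holds for regret.*

*Proof.* Let $\tau_k$ be the $p$-th smallest cost under scenario $k$. For $x\in[0,1]^U$ define

$$R_k(x)=\sum_u(c_k(u)-\tau_k)^+x_u+\sum_u(\tau_k-c_k(u))^+(1-x_u).$$

Identify sets with their indicator vectors. Since $c_k^*=p\tau_k-\sum_u(\tau_k-c_k(u))^+$, we have $R_k(X)=c_k(X)-c_k^*$ whenever $|X|=p$.

Find $x$ minimizing $\max_kR_k(x)$ by linear programming, and let $Z=\{u:x_u\ge1/2\}$. This rounding at most doubles each term, so $R_k(Z)\le2\,OPT_2$. If $|Z|=p$, return $Z$. Otherwise let $X^*$ be an optimal solution.

If $|Z|<p$, use the given algorithm to add $p-|Z|$ items of $U\setminus Z$, with costs $(c_k(u)-\tau_k)^+$. The set $X^*\setminus Z$ has enough items, so this instance has optimum at most $OPT_2$. If $|Z|>p$, remove $|Z|-p$ items in the same way, using the costs $(\tau_k-c_k(u))^+$ and the set $Z\setminus X^*$. In both cases each $R_k$ grows by at most $\gamma\,OPT_2$. □

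Taking $g=(\beta-o(1))\ln K/\ln\ln K$ gives the ratio $\beta\ln K/\ln\ln K$ in time $2^{K^{1-\beta+o(1)}}|I|^{O(1)}$, which matches Theorem 3(ii). For polynomial time we obtain the following.

**Corollary 2.** *Restrict either problem to instances with at most $K(n)\ge\log_2n$ scenarios, and let $g=g(n)$ be the largest integer with $g!\le K(n)/\log_2n$.*

*(i) The ratio $g+O(\sqrt g)$ is attainable in deterministic polynomial time. This ratio is bounded if $K(n)=O(\log n)$.*

*(ii) Assume Gap-ETH and $K(n)=\omega(\log n)$. Then no constant ratio is attainable in polynomial time. If, in addition, $K(n)\le(\log n)^{O(1)}$ is computable in time polynomial in $n$, then the ratio $g-\sqrt g$ is not attainable in polynomial time either, even for large $n$.*

*Proof.* For (i), apply Theorems 4 and 5 with $g+1$.

For (ii), given a formula with $N$ clauses, put $n=2^{\lceil\delta'N\rceil}$. Choose the constant $\delta'>0$ small enough in terms of $\delta$ and the polynomial time bounds involved.

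To exclude a constant ratio $\gamma$, use Theorem 2 with a constant $r>\gamma$ for which $\alpha<\delta'$. For large $N$ it produces $O(N)\le K(n)$ scenarios. To exclude the ratio $g-\sqrt g$, use $r=\lfloor g-\sqrt g\rfloor+1$. Then $r\to\infty$ and $r=O(\ln N)$, so Theorem 2 applies. By (2), it produces at most $\delta'N\,g!\le K(n)$ scenarios for large $N$.

In both cases, pad the instance with dummies to exactly $n$ items. The assumed algorithm then solves the gap problem in time $O(2^{\delta N})$. □

## 4 Concluding remarks

Under Gap-ETH, once the degree of the polynomial factor is fixed and large enough, the best running time for a large constant ratio $\gamma$ has exponent $Ke^{\pm O(\sqrt\gamma\ln\gamma)}/\gamma!$. This holds for both robust criteria.

The results are asymptotic in the ratio, and the constants have not been optimized. Three questions remain open:

- Can the additive gap of $O(\sqrt g)$ be reduced to a constant?
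- Can $g_0$ in Theorem 3(i) be made independent of $c$?
- Is there a PTAS for arbitrary costs when $K=O(\log n)$?

## A The proof of Lemma 3

We round at random and then discard the largest items under each overloaded scenario, following Chekuri, Quanrud and Torres [6]. The random choices are fixed by conditional expectations, as in [14, 19].

Greedily form $p$ disjoint groups of items, each with total $x$-value in $[1-1/h,1)$. Independently choose one item from each group, with probability proportional to $x_u$, and call the resulting set $R$. Then $|R|=p$ and $\Pr[u\in R]\le\mu x_u$. By independence, $\mathbf E[G_k(R)]/H^H\le\rho$.

For each pair $(k,u)$ with $c_k(u)>1/n$, put $j=\lfloor1/c_k(u)\rfloor$ and define

$$Q_{k,u}=\mathbf 1[u\in R]\;H^{-jH}\prod_{\substack{v\in R\setminus\{u\}\\ c_k(v)\le c_k(u)}}\big(1+(H-1)j\,c_k(v)\big).$$

Every item in the product has $jc_k(v)\le1$. So $Q_{k,u}\ge1$ whenever $u\in R$ and these items have total cost at least $H$ under scenario $k$. By independence of the groups,

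$$\mathbf E[Q_{k,u}]\le\mu x_u\rho^j\le2\mu\rho\,x_uc_k(u),$$

where we used $\rho^{j-1}\le e^{1-j}\le2/(j+1)\le2c_k(u)$. Since $\mu\le2$, the variable

$$Q=\sum_{k,u}Q_{k,u}+\sum_kG_k(R)/H^H$$

has expectation at most $5\rho K$.

Each term of $Q$ is a product of factors that depend on one group each, and $j<n$. All conditional expectations of $Q$ are therefore rationals computable in polynomial time. Fixing the choices one group at a time gives a set $R$ with $Q\le5\rho K$.

Obtain $X_0$ by deleting from $R$ every $u$ for which some $Q_{k,u}\ge1$. At most $5\rho K$ items are deleted, and $\Psi(X_0)\le\Psi(R)\le5\rho K$.

Finally, fix $k$ and, if $X_0$ is nonempty, let $u$ be its most expensive item under scenario $k$. If $c_k(u)\le1/n$, then $c_k(X_0)\le1$. Otherwise $Q_{k,u}<1$, so the other items of $X_0$ cost less than $H$ in total. In both cases $c_k(X_0)\le H+1$. □
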